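Claude

*Autonomous unpublished manuscript*

*LETTER*

# Exact Recurrent Backpropagation in Boltzmann Machines

**Recurrent backpropagation trains a deterministic network by running an adjoint system alongside the neuron activity. We construct an adjoint system for networks of $n$ binary stochastic units. It adds one real number to each unit, runs forward in time, and uses only existing connections. For every symmetric weight matrix, the mean of its output converges to the exact gradient of the stationary expected loss. Suppose also that the weight matrix has spectral norm at most $1/3$ and that the loss and the parameterization have bounded derivatives. Then the second moment of the output is bounded independently of $n$. Activity, adjoint, and weights can then evolve together, and a fixed timescale separation of order $\epsilon^{-2}\log^2(2n/\epsilon)$ brings the time-averaged mean-square gradient below $\epsilon^2$. For the same class of networks, any method that estimates the gradient from activity alone needs time proportional to $n$ in the worst case.**

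## 1 Introduction

In recurrent backpropagation (Almeida, 1987; Pineda, 1989), each neuron carries a second variable that records the sensitivity of the loss to that neuron. These variables are computed over the connections of the network while it runs, and a single such computation serves all the parameters. Flynn (2015) proved that for contracting networks with bounded derivatives, the weights may change at the same time, provided they are slower by a fixed finite factor. He named the extension to probabilistic models as a further problem.

The basic probabilistic model is the Boltzmann machine (Ackley, Hinton, & Sejnowski, 1985). Its states are discrete and never settle, so there is no equilibrium at which to linearize, and it is not evident what the adjoint system should be. The gradient of an expected loss is a covariance and can be estimated from the activity. But each coordinate of that estimate collects noise from the whole loss, and the total variance generally grows in proportion to the number of units. A similar cost is familiar for reinforcement and perturbation rules (Williams, 1992; Werfel, Xie, & Seung, 2005). Avoiding it is the main reason to use backpropagation.

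We show that the Boltzmann machine has an exact adjoint system. It is the usual one with a single addition: whenever a unit is resampled, the adjoint variable of each neighbor is multiplied by a likelihood ratio computed on the edge between them. The resulting estimate is asymptotically unbiased for all symmetric weights (theorem 2). When the spectral norm of the weights is at most $1/3$ and the loss and parameterization have bounded derivatives, its total variance is bounded by a constant (theorem 3). Under these assumptions, the fully online learning system approaches stationarity at a rate that depends only logarithmically on the size of the network (theorem 4). A gradient estimate of fixed accuracy takes $O(\log n)$ sweeps, whereas methods that do not read the weights need order $n$ sweeps in the worst case (theorem 5).

Timescale questions for probabilistic networks have mostly been studied for maximum likelihood with persistent Markov chains (Younes, 1999; Tieleman, 2008; Valsecchi Oliva, Akyildiz, & Duncan, 2025). Those algorithms measure correlations and have no adjoint. For general losses, Flynn (2019) combined weak derivatives with a random direction in parameter space, and Arya, Schauer, Schäfer, and Rackauckas (2022) differentiate discrete programs by following a coupled alternative trajectory. Pathwise derivatives of event times in Markov chains were studied by Glasserman (1992).

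Other methods keep the form of backpropagation and accept a bias, the best known being the straight-through estimator (Bengio, Léonard, & Courville, 2013). The closest in its algebra to ours is the estimator of Shekhovtsov, Yanush, and Flach (2020) for feedforward binary networks. It propagates the same finite differences, but approximates a product of probabilities and is biased in deep networks. We know of no earlier local estimator for Boltzmann machines that is exact and has a variance bound independent of size under a spectral condition.

Two ideas used here come from continuous systems. The first is reciprocity: with symmetric interactions, a gradient can be read from the response to a perturbation by the loss. This underlies equilibrium propagation, its stochastic version, and its relation to recurrent backpropagation (Scellier & Bengio, 2017, 2019). Recent accounts of the role of reciprocity and time reversal include Bösch, Gediz, Wanjura, and Türeci (2026) and Dauphin and Pourcel (2026). The second idea is to commute a derivative with a Markov generator (Bakry & Émery, 1985; Helffer & Sjöstrand, 1994), which Chafaï and Joulin (2013) did for birth-death processes. Our adjoint system realizes such a commutation along one trajectory of the Gibbs sampler.

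The analysis also shows that the network mixes in $O(\log n)$ sweeps when the spectral norm is at most $1/3$ (theorem 1). For symmetric weights, rapid mixing is known under a weaker spectral condition (Eldan, Koehler, & Zeitouni, 2022; Anari, Jain, Koehler, Pham, & Vuong, 2022). Our proof covers asymmetric weights as well, where the stationary distribution has no explicit form.

## 2 Optimization System

The state of the network is $x\in\{-1,1\}^n$. The weight matrix $W$ has zero diagonal, and the bias $b$ includes any fixed input. Both are twice continuously differentiable functions of a parameter $w\in\mathbb R^d$. Put

$$u=Wx+b,\qquad m_j=\tanh u_j,\qquad p_j(s\mid x)=\tfrac12(1+s\,m_j),\quad s=\pm1. \tag{2.1}$$

Each unit has an independent Poisson clock of rate one. When the clock of unit $j$ rings, $x_j$ is redrawn from $p_j(\cdot\mid x)$. One unit of time is thus one sweep on average. For fixed $w$, this chain has a unique stationary distribution $\pi$, and we write $\pi f$ for the mean of a function $f$. Given a loss $g$ on states, the objective is

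$$F(w)=\pi g.$$

Let $x^i$ be $x$ with unit $i$ flipped, and let $x^{j,s}$ be $x$ with unit $j$ set to $s$. The discrete gradient $\nabla f$ has entries

$$\partial_if(x)=\tfrac12\left(f(x^{i,1})-f(x^{i,-1})\right).$$

Note that $\partial_if$ does not depend on $x_i$. Derivatives in the parameter are written $D_w$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

An update of unit $j$ acts on functions by $G_jf(x)=\sum_sp_j(s\mid x)f(x^{j,s})$. The generator and semigroup of the network are

$$Lf=\sum_j(G_jf-f)=\sum_j(m_j-x_j)\,\partial_jf,\qquad P_t=e^{tL}.$$

When $W$ is symmetric, the network is a Boltzmann machine. It is then reversible, with $\pi\propto e^{H}$ and $H=b\cdot x+\frac12x\cdot Wx$. For a direction $v\in\mathbb R^d$, put $\phi_v=v\cdot D_wH$. Since $\nabla H=u$, we have

$$v\cdot D_wF=\operatorname{Cov}_\pi(g,\phi_v),\qquad \nabla\phi_v=(D_wu)\,v. \tag{2.2}$$

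We now give each unit a real variable $y_i$. Define

$$K_{ji}=\partial_im_j,\qquad \ell_{ji}(s)=\frac{p_j(s\mid x^i)}{p_j(s\mid x)},\qquad q_j=(1-m_j^2)\,\partial_jg. \tag{2.3}$$

When the clock of unit $j$ rings and the value $s$ is drawn, we make the following assignments, with all right sides evaluated before the update:

$$x_j\leftarrow s, \tag{2.4a}$$

$$y_j\leftarrow\sum_iK_{ji}\,y_i+q_j, \tag{2.4b}$$

$$y_i\leftarrow\ell_{ji}(s)\,y_i\qquad(i\ne j). \tag{2.4c}$$

Between updates, the parameters follow

$$\dot w=-\tau h,\qquad h=(D_wu)^Ty. \tag{2.4d}$$

We call equation 2.4a the forward system and equations 2.4b and 2.4c the adjoint system. The timescale separation is $1/\tau$.

Both $K_{ji}$ and $\ell_{ji}(s)$ are functions of $u_j$, $W_{ji}$, $x_i$, and $s$. If $W_{ji}=0$, they equal $0$ and $1$, respectively. An update therefore involves only the edges at $j$. Apart from the error signal $\partial_jg$, it costs a constant multiple of an ordinary Gibbs update. The entry of $h$ for a bias $b_i$ is $y_i$, and the entry for a weight $W_{ij}=W_{ji}$ is $y_ix_j+y_jx_i$.

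To see the relation to the deterministic algorithm, consider $\dot x=-x+\tanh(Wx+b)$ with $W$ symmetric, and let $M=\operatorname{diag}(1-m_j^2)$. After multiplication by $-M$, the equilibrium of the adjoint system in Flynn (2015) solves $y=MWy+M\,D_xg$. Equation 2.4b iterates this equation one coordinate at a time, with finite differences in place of derivatives. Equation 2.4c has no deterministic counterpart.

## 3 Stability Criteria

In this section, $W$ need not be symmetric and $q$ may be any vector-valued function of $x$. Let $\mathcal A$ be the generator of the joint process $(x,y)$ at a fixed parameter. When $W$ and $q$ are bounded, an update multiplies $1+\|y\|$ by at most a constant. The number of updates is Poisson, so all moments are finite on bounded time intervals. This justifies our uses of Dynkin's formula.

The first result says that, in the mean, $y$ behaves exactly like a tangent vector.

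**Proposition 1.** *For every function $f$ on states,*

$$\mathcal A\,(y\cdot\nabla f)=y\cdot\nabla Lf+q\cdot\nabla f. \tag{3.1}$$

*Consequently, for fixed $w$ and any initial condition $(x_0,y_0)$,*

$$\mathbb E\left[y_t\cdot\nabla f(x_t)\right]=y_0\cdot\nabla P_tf(x_0)+\int_0^tP_{t-r}\left(q\cdot\nabla P_rf\right)(x_0)\,dr. \tag{3.2}$$

**Proof.** The discrete product rule is $\partial_i(AB)=A(x^i)\,\partial_iB+B(x)\,\partial_iA$. Also, $\partial_ip_j(s\mid x)=sK_{ji}/2$. For $i\ne j$, it follows that

$$\partial_iG_jf(x)=\sum_sp_j(s\mid x^i)\,\partial_if(x^{j,s})+K_{ji}\,\partial_jf(x),$$

while $\partial_jG_jf=0$ and $K_{jj}=0$. If $(x',y')$ is the result of updating unit $j$, then

$$\begin{aligned}\mathbb E\left[y'\cdot\nabla f(x')\right]&=\sum_{i\ne j}y_i\sum_sp_j(s\mid x^i)\,\partial_if(x^{j,s})+\Big(\sum_iK_{ji}y_i+q_j\Big)\partial_jf(x)\\&=y\cdot\nabla G_jf(x)+q_j\,\partial_jf(x).\end{aligned}$$

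Subtracting $y\cdot\nabla f$ and summing over $j$ gives equation 3.1. Dynkin's formula for $y_r\cdot\nabla P_{t-r}f(x_r)$, $0\le r\le t$, gives equation 3.2. ∎

The ratios in equation 2.4c have mean one, so they affect $\mathbb E\|y\|^2$ only through their variances. These are quadratic in the weights, which is why a spectral condition suffices. We use two elementary inequalities. If $m=\tanh a$ and $m'=\tanh a'$, the chi-square divergence between the distributions on $\{-1,1\}$ with these means is

$$\frac{(m'-m)^2}{1-m^2}=\frac{\sinh^2(a'-a)}{\cosh^2a'}\le\sinh^2(a'-a). \tag{3.3}$$

Also, $\sinh^2a$ is a power series in $a^2$ with nonnegative coefficients and no constant term, so for any vector $a$,

$$\sum_j\sinh^2a_j\le\sinh^2\|a\|. \tag{3.4}$$

From now on, $\beta=0.15$.

**Proposition 2.** *If $\|W\|\le1/3$, then*

$$\mathcal A\|y\|^2\le-\tfrac18\|y\|^2+2\|q\|^2. \tag{3.5}$$

*If also $q=0$, then $\mathcal A\|y\|^2\le-2\beta\|y\|^2$.*

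**Proof.** Let $\nu_i=\sum_{j\ne i}\mathbb E(\ell_{ji}(s)-1)^2$, where $s$ has distribution $p_j(\cdot\mid x)$ in the $j$th term. Since $\mathbb E\,\ell_{ji}(s)=1$, summing the effects of the $n$ possible updates gives

$$\mathcal A\|y\|^2=-\|y\|^2+\|Ky+q\|^2+\sum_i\nu_iy_i^2.$$

Every row and column of $W$ has Euclidean norm at most $1/3$. Flipping unit $i$ changes $u_j$ by $\pm2W_{ji}$, so equations 3.3 and 3.4 give

$$\nu_i\le\sinh^2(2/3)<0.515. \tag{3.6}$$

Next,

$$K_{ji}=W_{ji}\int_0^1\tanh'\left(u_j-2\theta W_{ji}x_i\right)d\theta. \tag{3.7}$$

Since $|\tanh''|<0.77$, we have $K=MW+E$ with $|E_{ji}|\le0.77\,W_{ji}^2$. The absolute row and column sums of $E$ are at most $0.77/9$, and hence so is $\|E\|$. Thus $\|K\|\le0.42$ and $\|K\|^2\le0.18$.

For $q=0$, the coefficient of $\|y\|^2$ is at most $-1+0.18+0.515<-0.3$. In general, we use $\|Ky+q\|^2\le0.36\|y\|^2+2\|q\|^2$. ∎

Equation 3.5 holds at each parameter value separately, so it also applies while $w$ moves. If $\|W\|\le1/3$ and $\|q\|\le1$ throughout, and $y_0=0$, then

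$$\mathbb E\|y_t\|^2\le16\qquad\text{for all }t. \tag{3.8}$$

In the deterministic theory, stability of the adjoint is deduced from that of the network. Here we argue in the other direction.

**Theorem 1.** *Let $\|W\|\le1/3$, with $W$ not necessarily symmetric and $b$ arbitrary. Then for every $f$, at every state,*

$$\|\nabla P_tf\|^2\le e^{-2\beta t}P_t\|\nabla f\|^2, \tag{3.9}$$

$$|P_tf-\pi f|\le2n^{3/2}e^{-\beta t}\max|f|. \tag{3.10}$$

*If $W$ is symmetric, the spectral gap of $L$ is at least $\beta$.*

**Proof.** Take $q=0$ and a unit vector $y_0$. Proposition 2 gives $\mathbb E\|y_t\|^2\le e^{-2\beta t}$. Equation 3.2 and the Cauchy-Schwarz inequality then give equation 3.9.

We have $\|\nabla f\|\le\sqrt n\max|f|$. One flip changes $P_tf$ by at most $2\max\|\nabla P_tf\|$, and any two states differ by at most $n$ flips. This gives equation 3.10.

Finally, if $Lf=-\lambda f$ with $f$ nonconstant, equation 3.9 forces $\lambda\ge\beta$. ∎

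## 4 Optimization Criteria

For $h$ to drive learning, it should have the right mean and a controlled variance. In this section, we establish both properties with $w$ held fixed.

For any weights, the chain is finite and irreducible, so $\nabla P_rf\to0$ exponentially fast. Dominated convergence in equation 3.2 gives

$$\lim_{t\to\infty}\mathbb E\left[y_t\cdot\nabla f(x_t)\right]=\int_0^\infty\pi\left(q\cdot\nabla P_rf\right)dr. \tag{4.1}$$

We return to the choice of $q$ in equation 2.3.

**Theorem 2.** *Suppose $W(w)$ is symmetric for all $w$, with no restriction on its size. Then for every loss, every fixed $w$, and every initial condition,*

$$\lim_{t\to\infty}\mathbb E\,h_t=D_wF.$$

**Proof.** Under $\pi$, the conditional mean and variance of $x_j$ given the other units are $m_j$ and $1-m_j^2$. Conditioning in each term of $Lf$ gives

$$-\pi(g\,Lf)=\sum_j\pi\left((1-m_j^2)\,\partial_jg\,\partial_jf\right)=\pi(q\cdot\nabla f). \tag{4.2}$$

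The right side of equation 4.1 is therefore

$$-\int_0^\infty\pi(g\,LP_rf)\,dr=\operatorname{Cov}_\pi(g,f).$$

Take $f=\phi_v$. By equation 2.2, $y\cdot\nabla\phi_v=v\cdot h$, and the covariance equals $v\cdot D_wF$. ∎

Symmetry is what allows the adjoint to run forward in time, and it cannot be omitted. The next result is proved in the appendix.

**Proposition 3.** *Fix $W$ and take the biases as parameters. If $\mathbb E\,y_t\to D_bF$ for every $b$ and every linear loss, then $W$ is symmetric.*

The quantitative results use the following conditions.

**Assumption A.** For all $w$, the matrix $W(w)$ is symmetric and $\|W(w)\|\le1/3$. For all $x$ and $w$,

$$\|\nabla g\|\le1,\qquad\|D_wu\|\le1,\qquad\|D_w^2u\|\le1.$$

The last norm is that of a bilinear map. Any other finite bounds in this display reduce to these by rescaling $g$ and $w$. Below, $C$ denotes an absolute constant that may change from line to line. In particular, it does not depend on $n$ or $d$.

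**Theorem 3.** *Let assumption A hold and fix $w$. For every initial condition,*

$$\|\mathbb E\,h_t-D_wF\|\le\left(\|y_0\|+2n^{3/2}t+1/\beta\right)e^{-\beta t}. \tag{4.3}$$

*If $y_0=0$, then $\mathbb E\|h_t\|^2\le16$ for all $t$, and*

$$\mathbb E\left\|\frac1T\int_0^Th_t\,dt-D_wF\right\|^2\le\frac{C\log(2n)}{T}. \tag{4.4}$$

*If, in addition, $x_0$ is drawn from $\pi$, the factor $\log(2n)$ can be dropped.*

The proof is in the appendix. These bounds apply to the sum over all $d$ coordinates of $h$.

## 5 Timescale Selection

We now let the parameters move. The first requirement is that the objective be smooth uniformly in the size of the network.

**Proposition 4.** *Under assumption A, $\|D_wF\|\le1/\beta$ and $\|D_w^2F\|\le C$.*

A small change of the parameters can alter the update probabilities of all $n$ units, and adding these effects one at a time would lose a power of $n$. In the next theorem, we instead bound their joint effect by a quadratic variation, which proposition 2 controls. Both proofs are in the appendix.

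**Theorem 4.** *Let assumption A hold and let $0<\tau\le1$. Run system 2.4 from any $x_0$ and $w_0$, with $y_0=0$. Put $\Delta=F(w_0)-\inf F$. Then for every $S\ge1/\tau$,*

$$\frac1S\int_0^S\mathbb E\|D_wF(w_t)\|^2\,dt\le\frac{\Delta}{\tau S}+C\,\tau\log^2\frac{2n}{\tau}. \tag{5.1}$$

Substitution gives an explicit choice of the timescale.

**Corollary 1.** *There is an absolute constant $c>0$ such that, under the conditions of theorem 4 and for $0<\epsilon\le1$, the choices*

$$\tau=\frac{c\,\epsilon^2}{\log^2(2n/\epsilon)},\qquad S\ge\frac{1+2\Delta}{\tau\epsilon^2}$$

*make the left side of equation 5.1 at most $\epsilon^2$.*

The system needs no warm-up period or alternation of phases, and it stores no past activity. Unlike the deterministic result, equation 5.1 has a residual term at fixed $\tau$, since the weights continue to receive sampling noise.

## 6 Comparison with Correlation Rules

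Take the biases as parameters. The direct estimate of the covariance in equation 2.2 is $(g-\pi g)(x-\pi x)$. Even with both means known, its second moment is at least

$$\operatorname{Var}_\pi(g)\sum_i\left(1-|\pi x_i|\right)^2.$$

This is of order $n\operatorname{Var}_\pi(g)$ when the units are not saturated.

One may instead run a second copy $x'$, perturbed by the loss with strength $\eta$, and use $k=(x'-x)/\eta$. The entries of $x'-x$ lie in $\{0,\pm2\}$, so $\mathbb E\|k\|^2\ge2\|\mathbb Ek\|_1/\eta$ under every coupling of the copies. Unless the gradient is zero, this diverges as $\eta\to0$, the limit in which the bias vanishes.

Better processing of the observed activity does not remove the dependence on $n$. Consider an estimator that is told $g$ and $b$, but not $W$. It may run independently driven copies of the network for a total time at most $T$, observe every update, and adaptively set states and apply external inputs. We call such an estimator *activity based*.

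**Theorem 5.** *Let $n\ge2$, $b=0$, and $g(x)=x_1$. For every activity-based estimator $\hat h$, there is a symmetric $W$ with $\|W\|\le1/3$ such that*

$$\mathbb E\|\hat h-D_bF\|^2\ge\frac1{40}\min\left\{1,\frac{n-1}{3T}\right\}.$$

The proof is in the appendix. These networks satisfy assumption A, so the adjoint system achieves error $C\log(2n)/T$ on them. As in ordinary backpropagation, the gain comes from passing an error signal through the weights themselves.

## 7 Neural Networks

We check assumption A for stochastic versions of two architectures considered by Flynn (2015). Any loss that is the restriction of a linear function with coefficient norm at most one is admissible. So is any loss with values in $[0,2/\sqrt r]$ that depends on $r$ output units.

**Example 1.** Fix a symmetric feedback matrix with $\|W\|\le1/3$. Let $b=w\rho$, where $\rho$ is an input with $\|\rho\|\le1$ and the matrix $w$ carries the Frobenius norm. Then $\|D_wu\|\le1$ and $D_w^2u=0$. The learning rule is

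$$\dot w_{ik}=-\tau\,y_i\rho_k.$$

The feedback may be dense. For instance, a symmetric matrix with independent random signs and entries of size $0.16/\sqrt n$ has norm tending to $0.32$ in probability. Its absolute row sums grow like $\sqrt n$, so stability criteria based on those sums do not apply to it.

**Example 2.** On a graph of maximum degree $k\ge1$, let all biases and connections be trained through

$$b_i=\rho_i+\tfrac12w_i,\qquad W_{ij}=W_{ji}=\frac{\tanh w_{ij}}{3k}.$$

Then $\|W\|\le1/3$. If $W'$ is a first or second derivative of $W$ in unit directions, then $\|W'x\|^2\le k\|W'\|_F^2\le2/9$. Hence $\|D_wu\|^2\le1/4+2/9$ and $\|D_w^2u\|^2\le2/9$, and assumption A holds. The rule on an edge is

$$\dot w_{ij}=-\tau\,\frac{y_ix_j+y_jx_i}{3k\cosh^2w_{ij}}.$$

Bipartite and layered graphs give restricted and deep Boltzmann machines.

## 8 Conclusion

The organization of recurrent backpropagation into a forward system, an adjoint system, and a slow flow on the weights carries over to Boltzmann machines. One multiplicative correction makes the adjoint exact in the mean for all symmetric weights. Under assumption A, its variance does not grow with the network, and the sufficient timescale separation grows only as the square of a logarithm.

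Some restriction on the weights is necessary for such a variance bound. In the Curie-Weiss model with zero biases and a fixed norm $\|W\|>1$, the loss $n^{-1/2}\sum_ix_i$ has a bias gradient whose norm is of order $n$. We do not know how far the constant $1/3$ can be raised, or whether the logarithm in theorem 4 is needed. Our results concern expected losses, and we make no claim about maximum likelihood training. For asymmetric weights, section 3 still applies, but proposition 3 shows that a different rule is required to obtain the whole gradient from one forward run.

## Appendix

**Proof of Proposition 3.** For a function $f$, let $V=\int_0^\infty(P_rf-\pi f)\,dr$, so that $LV=\pi f-f$. Differentiating $\pi L=0$ in $b_k$ and applying the result to $V$ gives

$$\frac{\partial(\pi f)}{\partial b_k}=\pi\left((1-m_k^2)\,\partial_kV\right).$$

Take $g=x_k$ and $f=x_i$. Equation 4.1 then says that $\mathbb E\,y_{t,i}\to\partial(\pi x_i)/\partial b_k$. The hypothesis therefore implies that for all $b$,

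$$\frac{\partial(\pi x_i)}{\partial b_k}=\frac{\partial(\pi x_k)}{\partial b_i}. \tag{A.1}$$

Fix $i\ne k$ and send all other biases to $+\infty$. The transition rates and their derivatives in $b_i,b_k$ converge to those of a chain in which the other units are always reset to $1$. This chain has a unique stationary distribution. The stationary distribution is a smooth function of the rates wherever it is unique, so equation A.1 passes to the limit.

Absorbing the constant inputs into $b_i$ and $b_k$, we obtain a network of two units. In it, $m_i$ is affine in $x_k$, $m_k$ is affine in $x_i$, and $\pi x=\pi m$. Differentiating these two equations at zero bias gives

$$\frac{\partial(\pi x_i)}{\partial b_k}=\frac{\tanh W_{ik}}{\cosh^2W_{ki}\,\left(1-\tanh W_{ik}\tanh W_{ki}\right)}.$$

Equation A.1 becomes $\sinh2W_{ik}=\sinh2W_{ki}$, so $W_{ik}=W_{ki}$. ∎

**Proof of Theorem 3.** Assumption A gives $\|q\|\le1$, $\|h\|\le\|y\|$, and $\|\nabla\phi_v\|\le\|v\|$. The second-moment bound follows from equation 3.8.

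Define $\mathbb R^d$-valued functions $\psi_r$ and $Y_t$ by

$$v\cdot\psi_r(x)=q\cdot\nabla P_r\phi_v(x),\qquad v\cdot Y_t(x,y)=y\cdot\nabla P_t\phi_v(x).$$

By equation 3.9, $\|\psi_r\|\le e^{-\beta r}$ and $\|Y_t\|\le\|y\|e^{-\beta t}$. The proof of theorem 2 shows that

$$D_wF=\int_0^\infty\pi\psi_r\,dr. \tag{A.2}$$

Let $B_t(x,y)$ be the value of $\mathbb E\,h_t-D_wF$ when the process starts at $(x,y)$. By equation 3.2,

$$B_t=Y_t+\int_0^t\left(P_{t-r}\psi_r-\pi\psi_r\right)dr-\int_t^\infty\pi\psi_r\,dr.$$

The last term has norm at most $e^{-\beta t}/\beta$. The middle term has norm at most $2/\beta$. Applying equation 3.10 to each $v\cdot\psi_r$ shows that its norm is also at most $2n^{3/2}te^{-\beta t}$. This proves equation 4.3.

Now let $y_0=0$ and put $a(t)=\sup_r\left(\mathbb E\|B_t(x_r,y_r)\|^2\right)^{1/2}$. The bounds above give

$$a(t)\le C\min\left\{1,\;n^{3/2}(1+t)e^{-\beta t}\right\},$$

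and so $\int_0^\infty a(t)\,dt\le C\log(2n)$. By the Markov property,

$$\mathbb E\left[(h_r-D_wF)\cdot(h_{r+t}-D_wF)\right]=\mathbb E\left[(h_r-D_wF)\cdot B_t(x_r,y_r)\right]\le C\,a(t).$$

Expanding the square in equation 4.4 proves that bound.

If $x_0$ has distribution $\pi$, so does every $x_r$. The spectral gap, applied to each coordinate of $\psi_r$, bounds the $L^2(\pi)$ norm of the middle term by $te^{-\beta t}$. In this case, $\int_0^\infty a(t)\,dt\le C$. ∎

**Proof of Proposition 4.** The first bound follows from equation A.2. The spectral gap and equation 4.2 give $\operatorname{Var}_\pi(f)\le\pi\|\nabla f\|^2/\beta$ for every $f$. For a unit vector $v$, put $\varphi=\phi_v-\pi\phi_v$. Differentiating equation 2.2 gives

$$D_w^2F[v,v]=\operatorname{Cov}_\pi(g,\varphi^2)+\operatorname{Cov}_\pi\left(g,D_w^2H[v,v]\right).$$

The functions $g$, $\varphi$, and $D_w^2H[v,v]$ have discrete gradients of norm at most one, so their variances are at most $1/\beta$. Also, $\partial_i(\varphi^2)=2\varphi\,\partial_i\varphi-2x_i(\partial_i\varphi)^2$, so $\|\nabla(\varphi^2)\|\le2|\varphi|+2$ and $\operatorname{Var}_\pi(\varphi^2)\le C$. The Cauchy-Schwarz inequality completes the proof. ∎

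**Proof of Theorem 4.** Put $T=(4/\beta)\log(2n/\tau)$, so that $T\ge1$. We show that for every $t\ge T$,

$$\mathbb E\left[D_wF(w_t)\cdot h_t\right]\ge\mathbb E\|D_wF(w_{t-T})\|^2-C\tau T^2. \tag{A.3}$$

Fix $t$. A bar marks a quantity evaluated at the parameter $\bar w=w_{t-T}$. Dynkin's formula is applied below conditionally on the history up to time $t-T$.

*Step 1: Changes in the coefficients.* Let $\delta=\|w-\bar w\|$. At every state, $\|u-\bar u\|\le\delta$, and hence $\|q-\bar q\|\le\delta$. Averaging $\|u-\bar u\|^2$ over uniform $x$ gives $\|W-\bar W\|_F\le\delta$. Equation 3.7 gives

$$|K_{ji}-\bar K_{ji}|\le|W_{ji}-\bar W_{ji}|+|W_{ji}|\left(|u_j-\bar u_j|+|W_{ji}-\bar W_{ji}|\right).$$

Using also equations 3.3 and 3.4, we obtain

$$\|K-\bar K\|_F\le2\delta,\qquad\sum_j\frac{(m_j-\bar m_j)^2}{1-m_j^2}\le\sinh^2\delta. \tag{A.4}$$

On $[t-T,t]$, we have $\delta\le\delta_*$, where $\delta_*=\tau\int_{t-T}^t\|y_r\|\,dr$. By equation 3.8,

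$$\mathbb E\,\delta_*^2\le16\tau^2T^2. \tag{A.5}$$

*Step 2: The prediction at frozen parameters.* Let $v=D_wF(\bar w)$. For $t-T\le r\le t$, define

$$f_r=\bar P_{t-r}\bar\phi_v,\qquad U_r=\int_r^t\bar P_{r'-r}\left(\bar q\cdot\nabla f_{r'}\right)dr',$$

$$\Psi_r(x,y)=y\cdot\nabla f_r(x)+U_r(x),\qquad N_r=\Psi_r(x_r,y_r).$$

By proposition 1, $(\partial/\partial r+\bar{\mathcal A})\Psi_r=0$. Thus $\Psi_r$ is the expected value of $v\cdot h_t$ for a process that starts at time $r$ with the parameter frozen at $\bar w$. Theorem 1 and proposition 4 give $\|\nabla f_r\|\le Ce^{-\beta(t-r)}$, so $|U_r|\le C$ and $|N_r|\le C(1+\|y_r\|)$.

Equations 3.8 and 4.3 and the choice of $T$ give

$$\mathbb E\left|N_{t-T}-\|v\|^2\right|\le C\tau. \tag{A.6}$$

The map $w\mapsto(D_wu)\,D_wF$ is $C$-Lipschitz by proposition 4 and assumption A. Hence

$$\mathbb E\left|N_t-D_wF(w_t)\cdot h_t\right|\le C\,\mathbb E\left[\delta_*\|y_t\|\right]\le C\tau T. \tag{A.7}$$

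*Step 3: The drift of the prediction.* We omit the index $r$. If an update of unit $j$ with outcome $s$ produces $(x',y')$, then

$$\Psi(x',y')=\Psi(x^{j,s},y)+(y_j'-y_j)\,\partial_jf(x)+\sum_{i\ne j}(\ell_{ji}(s)-1)\,y_i\,\partial_if(x^{j,s}). \tag{A.8}$$

Since $p_j(s\mid x)(\ell_{ji}(s)-1)=-s\,x_iK_{ji}$, averaging over $s$ and summing over $j$ gives

$$\mathcal A\Psi=(Ky+q-y)\cdot\nabla f+\sum_j(m_j-x_j)\,\partial_j\Psi-2\sum_{i,j}y_ix_iK_{ji}\,\partial_i\partial_jf.$$

Here $\partial_j\Psi$ is taken at fixed $y$. The drift of $N$ is $R=(\mathcal A-\bar{\mathcal A})\Psi$, that is,

$$\begin{aligned}R={}&\left((K-\bar K)y+q-\bar q\right)\cdot\nabla f+\sum_j(m_j-\bar m_j)\,\partial_j\Psi\\&-2\sum_{i,j}y_ix_i(K_{ji}-\bar K_{ji})\,\partial_i\partial_jf.\end{aligned}$$

The first term has magnitude at most $C\delta(1+\|y\|)$. For each $i$,

$$\sum_j(\partial_i\partial_jf)^2=\tfrac14\|\nabla f(x)-\nabla f(x^i)\|^2\le C.$$

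Two applications of the Cauchy-Schwarz inequality therefore bound the last term by $C\|y\|\,\|K-\bar K\|_F\le C\delta\|y\|$.

For the middle term, introduce the rate of quadratic variation of $N$,

$$Q=\sum_j\sum_sp_j(s\mid x)\left(\Psi(x',y')-\Psi(x,y)\right)^2.$$

It is at least the sum over $j$ of the variances in $s$ of the left side of equation A.8. On the right side, the first term has variance $(1-m_j^2)(\partial_j\Psi)^2$, and the second does not depend on $s$. The second moments of the third term sum over $j$ to at most $C\sum_i\nu_iy_i^2\le C\|y\|^2$, by equation 3.6. The triangle inequality gives

$$\Big(\sum_j(1-m_j^2)(\partial_j\Psi)^2\Big)^{1/2}\le\sqrt Q+C\|y\|.$$

Combining this with equation A.4, we conclude that

$$|R|\le C\delta\left(1+\|y\|+\sqrt Q\right)\qquad\text{whenever }\delta\le1. \tag{A.9}$$

*Step 4: The accumulated drift.* Let $\zeta$ be the first time in $[t-T,t]$ at which $\delta=1$, or $t$ if there is no such time. Equations 3.5 and 3.8 give $\mathbb E\|y_\zeta\|^2\le CT$, so $\mathbb EN_\zeta^2\le CT$. The drift of $N^2$ is $2NR+Q$. By equation A.9,

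$$\begin{aligned}\mathbb E\int_{t-T}^\zeta Q\,dr&\le CT+C\,\mathbb E\int_{t-T}^\zeta(1+\|y\|)\left(1+\|y\|+\sqrt Q\right)dr\\&\le CT+\tfrac12\,\mathbb E\int_{t-T}^\zeta Q\,dr.\end{aligned}$$

The left side is finite, so it is at most $CT$. Equations A.5 and A.9 now give

$$\left|\mathbb E\left[N_\zeta-N_{t-T}\right]\right|\le C\left(T\,\mathbb E\,\delta_*^2\right)^{1/2}\left(\mathbb E\int_{t-T}^\zeta\left(1+\|y\|^2+Q\right)dr\right)^{1/2}\le C\tau T^2.$$

Moreover, $\mathbb P(\zeta<t)\le\mathbb E\,\delta_*^2$, so

$$\mathbb E|N_t-N_\zeta|\le C\sqrt T\;\mathbb P(\zeta<t)^{1/2}\le C\tau T^{3/2}.$$

Together with equations A.6 and A.7, these two bounds prove equation A.3.

*Step 5: Descent.* We have $\frac{d}{dt}F(w_t)=-\tau\,D_wF(w_t)\cdot h_t$. On $[0,T]$, the mean of this derivative is at most $C\tau$. On $[T,S+T]$, we use equation A.3. Integration gives

$$-\Delta\le C\tau T-\tau\int_0^S\mathbb E\|D_wF(w_t)\|^2\,dt+C\tau^2T^2S.$$

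Divide by $\tau S$. Since $S\ge1/\tau$, we have $T/S\le\tau T^2$, and equation 5.1 follows. ∎

**Proof of Theorem 5.** We use Assouad's method. Let $k=\max\{n-1,3T\}$ and $a=1/(3\sqrt k)$. For signs $\xi_2,\dots,\xi_n$, set $W_{1j}=W_{j1}=a\xi_j$, with all other weights zero. Then $\|W\|=a\sqrt{n-1}\le1/3$, and

$$\frac{\partial F}{\partial b_j}=\operatorname{Cov}_\pi(x_1,x_j)=\xi_j\tanh a.$$

Reversing $\xi_j$ changes only $u_1$ and $u_j$, each by $\pm2a$, whatever the state and external inputs. Relative entropy is at most chi-square divergence, so by equation 3.3 each update of one of these units contributes at most $\sinh^2(2a)$ to the relative entropy between the two observation laws. The expected number of such updates is at most $2T$. By the chain rule and the convexity of $\sinh$ on $[0,\infty)$, the total is at most

$$2T\sinh^2(2a)\le\frac{2T}{k}\sinh^2(2/3)<\frac12.$$

By Pinsker's inequality, the total variation distance is less than $1/2$.

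Now draw the signs uniformly. For each $j\ge2$, the sign of $\hat h_j$ differs from $\xi_j$ with probability at least $1/4$, and in that event the squared error in coordinate $j$ is at least $\tanh^2a$. By the concavity of $\tanh$ on $[0,\infty)$, the average total error is at least

$$\frac{n-1}{4}\tanh^2a\ge\frac{n-1}{4k}\tanh^2(1/3)\ge\frac{n-1}{40k}.$$

Some choice of signs has an error at least this large. ∎

## References

Ackley, D. H., Hinton, G. E., & Sejnowski, T. J. (1985). A learning algorithm for Boltzmann machines. *Cognitive Science*, *9*(1), 147–169.

Almeida, L. B. (1987). A learning rule for asynchronous perceptrons with feedback in a combinatorial environment. In *Proceedings of the IEEE First International Conference on Neural Networks*.

Anari, N., Jain, V., Koehler, F., Pham, H. T., & Vuong, T.-D. (2022). Entropic independence: Optimal mixing of down-up random walks. In *Proceedings of the 54th ACM Symposium on Theory of Computing*.

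Arya, G., Schauer, M., Schäfer, F., & Rackauckas, C. (2022). Automatic differentiation of programs with discrete randomness. In *Advances in neural information processing systems, 35*.

Bakry, D., & Émery, M. (1985). Diffusions hypercontractives. In *Séminaire de probabilités XIX* (pp. 177–206). Berlin: Springer.

Bengio, Y., Léonard, N., & Courville, A. (2013). *Estimating or propagating gradients through stochastic neurons for conditional computation*. arXiv:1308.3432.

Bösch, C., Gediz, Y., Wanjura, C. C., & Türeci, H. E. (2026). *Unifying physical backpropagation*. arXiv:2608.11585.

Chafaï, D., & Joulin, A. (2013). Intertwining and commutation relations for birth-death processes. *Bernoulli*, *19*(5A), 1855–1879.

Dauphin, A. S., & Pourcel, G. (2026). *Echo learning enables biologically plausible temporal credit assignment*. arXiv:2612.01652.

Eldan, R., Koehler, F., & Zeitouni, O. (2022). A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, *182*, 1035–1051.

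Flynn, T. (2015). Timescale separation in recurrent neural networks. *Neural Computation*, *27*, 1321–1344.

Flynn, T. (2019). A simultaneous perturbation weak derivative estimator for stochastic neural networks. *Computational Management Science*, *16*, 715–738. (With F. Vázquez-Abad.)

Glasserman, P. (1992). Derivative estimates from simulation of continuous-time Markov chains. *Operations Research*, *40*(2), 292–308.

Helffer, B., & Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, *74*, 349–409.

Pineda, F. J. (1989). Recurrent backpropagation and the dynamical approach to adaptive neural computation. *Neural Computation*, *1*(2), 161–172.

Scellier, B., & Bengio, Y. (2017). Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, *11*, 24.

Scellier, B., & Bengio, Y. (2019). Equivalence of equilibrium propagation and recurrent backpropagation. *Neural Computation*, *31*(2), 312–329.

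Shekhovtsov, A., Yanush, V., & Flach, B. (2020). Path sample-analytic gradient estimators for stochastic binary networks. In *Advances in neural information processing systems, 33*.

Tieleman, T. (2008). Training restricted Boltzmann machines using approximations to the likelihood gradient. In *Proceedings of the 25th International Conference on Machine Learning* (pp. 1064–1071).

Valsecchi Oliva, P. F., Akyildiz, Ö. D., & Duncan, A. (2025). *Uniform-in-time convergence bounds for persistent contrastive divergence algorithms*. arXiv:2510.01944.

Werfel, J., Xie, X., & Seung, H. S. (2005). Learning curves for stochastic gradient descent in linear feedforward networks. *Neural Computation*, *17*(12), 2699–2718.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, *8*, 229–256.

Younes, L. (1999). On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. *Stochastics and Stochastic Reports*, *65*(3–4), 177–228.
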